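\documentclass{ifacconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\DeclareMathOperator{\dist}{dist}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}

\title{Low Polarization in Two-Party Social Networks without Spectral Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider French-DeGroot dynamics on a connected, weighted, undirected graph with two opposing leaders. Yi and Patterson proved that there is an $n$-node graph with $O(n/\epsilon^2)$ edges whose polarization is within a factor $1+\epsilon$ of the minimum for every placement of the leaders. Their proof rests on the Batson-Spielman-Srivastava sparsification theorem. We give a short, self-contained proof that uses neither sparsifiers nor expanders. We replace each node of a five-dimensional torus by a block of nodes and write down the steady state. For $0<\epsilon\le 1$, this gives an explicit graph with $O(n/\epsilon)$ edges. We then show that $\Theta(n\min\{n,1/\epsilon\})$ is the optimal number of edges. We also include direct proofs of Yi and Patterson's distance formulas and of their edge-weight convexity theorem for the Friedkin-Johnsen model.
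\end{abstract}
\begin{keyword}
Consensus, Opinion Dynamics, Network Design, Biharmonic Distance
\end{keyword}

\end{frontmatter}

\section{Introduction}
When two members of a social network hold fixed and opposite opinions, the other members settle somewhere between them. How widely the resulting opinions are spread depends on the network and on where the two leaders sit. A designer who does not know the leaders in advance needs a single network that works for every pair.

\cite{YP19} studied this question in the French-DeGroot model. They measured the spread by the \emph{polarization}, the total squared deviation of the opinions from their mean. The polarization is never below $1/2$, and the complete graph attains $1/2$ for all leaders. Their robust design theorem (Theorem~5.8 there) states that $O(n/\epsilon^2)$ weighted edges suffice to guarantee $(1+\epsilon)/2$. We regard this as the main theorem of their paper, since it is the one whose proof needs a deep result. That proof applies the sparsification theorem of \cite{BSS12} to the complete graph, to obtain a sparse graph whose nonzero Laplacian eigenvalues are all nearly equal.

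In this work, we show that no such control of the spectrum is needed. Take a regular graph and replace each node by a block of about $k$ nodes. A current between two leaders then creates a voltage spike of height about $k$ at each leader, on top of a background that is constant on blocks. If the biharmonic distances of the original graph are bounded, the background has Euclidean norm $O(\sqrt{k})$. The spikes dominate, and the polarization is $1/2+O(1/k)$. The five-dimensional torus has bounded biharmonic distances, by a count of lattice points.

The whole proof consists of Lemma~\ref{pyth.lemma}, Lemma~\ref{torus.lemma}, and the calculation under Theorem~\ref{main.thm}. Its only tools are the Pythagorean theorem and the Fourier basis of the torus. It applies to every $n\ge2$ and $0<\epsilon\le1$, and it gives $O(n/\epsilon)$ edges, although with a large constant. A separate argument shows that this order is optimal when $\epsilon\ge 1/n$. For completeness, we also reprove the two results highlighted in the abstract of \cite{YP19}, namely the distance formulas and the convexity theorem. Those two arguments are standard, and we claim no novelty for them.

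\emph{Related Work: }
The disagreement and polarization indices are due to \cite{MMT18}, who also used sparsifiers to design networks, in a Friedkin-Johnsen model. We know of no published proof of the robust design theorem other than the original one. That proof can be run with later constructions of sparsifiers~(\cite{RR20,Vau26}) or with expanders~(\cite{Alo21}). Each of these requires a bound on the extreme eigenvalues of a sparse graph that is uniform in $n$. Our graphs satisfy no such bound (Proposition~\ref{gap.prop}). Sparsifiers and expanders can also be made to give $O(n/\epsilon)$ edges, as we explain in Section~\ref{example.sec}, so the gain in our upper bound lies in the method.

The ingredients of our construction are known. The Fourier estimate in Lemma~\ref{torus.lemma} is the one behind the result of \cite{BJMP12} that second-order consensus on a torus has bounded variance per node in dimension five and above. \cite{YYZP18} related this variance to biharmonic distance. Replacing nodes by blocks is the classical blow-up operation, and separating block-constant vectors from the rest is the usual method of equitable partitions~(\cite{GR01}). \cite{LLYHC25} computed resistance distances in blow-ups. Our contribution is the observation that blowing up a torus solves the design problem, together with the matching lower bound.

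\emph{Paper Outline: }
Section~\ref{pre.sec} fixes notation, and Section~\ref{form.sec} states the models and the design problem. Section~\ref{analysis.sec} contains the two lemmas. In Section~\ref{opt.sec}, we prove the robust design theorem, the lower bound, and the convexity theorem. Section~\ref{example.sec} compares our graphs with sparsifiers, and Section~\ref{conclusion.sec} concludes.

\section{Preliminaries}
\label{pre.sec}

\subsection{Notation}
Throughout, $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ nodes and positive edge weights. The set of neighbors of $v$ is $N_v$. The Laplacian $L$ acts by
\begin{align*}
(Ly)_v=\sum_{u\in N_v}w(u,v)(y_v-y_u)\,,
\end{align*}
so that $y^TLy=\sum_{(u,v)\in E}w(u,v)(y_u-y_v)^2$. This form vanishes only on multiples of the all-ones vector $\vec{1}$. We write $e_v$ for a standard basis vector and put $b_{u,v}=e_u-e_v$. The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean.

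\subsection{Resistance Distance and Biharmonic Distance}
Let $L^\dag$ be the pseudoinverse of $L$. Then $L^\dag b_{u,v}$ is the unique solution of $Ly=b_{u,v}$ that is orthogonal to $\vec{1}$. The resistance distance and the biharmonic distance between $u$ and $v$ are, respectively,
\begin{align*}
r_{u,v}=b_{u,v}^TL^\dag b_{u,v}\,,\qquad d_B(u,v)=\|L^\dag b_{u,v}\|\,.
\end{align*}

\section{Problem Formulation}
\label{form.sec}

\subsection{System Model}
Only the steady states of the two models are needed.

\subsubsection*{French-DeGroot Model}
Two distinct leaders $s_0$ and $s_1$ keep the opinions $0$ and $1$. Every other node $v$ is a follower and obeys $\dot{x}_v=-(Lx)_v$. The steady state $\hat{x}$ is determined by
\begin{align}
\label{steady.eqn}
\hat{x}_{s_0}=0\,,\quad \hat{x}_{s_1}=1\,,\quad (L\hat{x})_v=0\ \text{ for } v\notin\{s_0,s_1\}\,.
\end{align}
The solution is unique: the difference $f$ of two solutions has $f^TLf=0$ and $f_{s_0}=0$, so it is zero. Multiplying all weights by the same positive number does not change $\hat{x}$. We abbreviate $b=b_{s_1,s_0}$.

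\subsubsection*{Friedkin-Johnsen Model}
Each node has a susceptibility $\kappa_v>0$ and a preference $\beta_v\in[0,1]$. With $K=\mathrm{diag}(\vec{\kappa})$, the steady state is the solution of
\begin{align}
\label{fj.eqn}
(L+K)\hat{x}=K\vec{\beta}\,.
\end{align}

\subsection{Disagreement and Polarization}
Let $\mu$ be the mean of the entries of $\hat{x}$. The disagreement and the polarization are
\begin{align*}
\mathcal{D}=\hat{x}^TL\hat{x}\,,\qquad \mathcal{P}=\|\hat{x}-\mu\vec{1}\|^2\,.
\end{align*}
For the Friedkin-Johnsen model, put $\alpha=\vec{\kappa}^T\hat{x}/\vec{\kappa}^T\vec{1}$ and $\tilde{x}=\hat{x}-\alpha\vec{1}$. The weighted polarization is $\tilde{\mathcal{P}}=\tilde{x}^TK\tilde{x}$.

\subsection{The Design Problem}
The robust design theorem answers the following question about the French-DeGroot model.
\begin{problem}
\label{design.prob}
Given $n\ge 2$, $0<\epsilon\le1$, and $W>0$, find a sparse connected graph on $n$ nodes, of total weight at most $W$, in which $\mathcal{P}\le(1+\epsilon)/2$ for every pair of leaders.
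\end{problem}
For $\epsilon>1$, a solution for $\epsilon=1$ can be used.

\section{Analysis}
\label{analysis.sec}

\subsection{Expressions for $\mathcal{D}$ and $\mathcal{P}$ in the French-DeGroot Model}
We first express the excess of $\mathcal{P}$ over $1/2$ as a squared distance to the plane $U=\mathrm{span}\{\vec{1},b\}$.

\begin{lemma}
\label{pyth.lemma}
If $Ly=cb$ with $c>0$, then $b^Ty>0$ and
\begin{align}
\label{pyth.eqn}
\hat{x}=\frac{y-y_{s_0}\vec{1}}{b^Ty}\,,\qquad
\mathcal{P}=\frac12+\frac{\dist(y,U)^2}{(b^Ty)^2}\,.
\end{align}
\end{lemma}
\begin{pf}
The vector $y$ is not constant, so $c\,b^Ty=y^TLy>0$. The stated formula for $\hat{x}$ satisfies (\ref{steady.eqn}). Since $b\perp\vec{1}$, $\|b\|^2=2$, and $b^T\hat{x}=1$, orthogonal projection onto $U$ gives
\begin{align}
\label{decomp.eqn}
\hat{x}=\mu\vec{1}+\tfrac12 b+f\,,\qquad f\perp U\,.
\end{align}
Hence $\mathcal{P}=\frac12+\|f\|^2$, and $\|f\|=\dist(y,U)/b^Ty$.
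\end{pf}

In particular, $\mathcal{P}\ge1/2$ in every graph. The distance formulas of \cite{YP19} (Theorems~4.2 and~4.3 there) also follow, although we do not need them later.

\begin{theorem}
In the French-DeGroot model, $\mathcal{D}=1/r_{s_1,s_0}$ and $\mathcal{P}=(d_B(s_1,s_0)/r_{s_1,s_0})^2$.
\end{theorem}
\begin{pf}
Take $y=L^\dag b$ and $r=b^Ty$. As $y$ has mean zero, (\ref{pyth.eqn}) gives $\hat{x}-\mu\vec{1}=y/r$. Thus $\mathcal{D}=y^TLy/r^2=1/r$ and $\mathcal{P}=\|y\|^2/r^2$.
\end{pf}

\subsection{Biharmonic Distance in the Torus}
For $m\ge3$, let $T$ be the unweighted graph on $\mathbb{Z}_m^5$ in which $i\sim j$ when $i$ and $j$ differ by $\pm1$ in one coordinate and agree in the others. Each node has $10$ neighbors. We denote the Laplacian of $T$ by $L_T$.

\begin{lemma}
\label{torus.lemma}
For all nodes $i,j$ of $T$, $\|L_T^\dag(e_i-e_j)\|^2\le2$.
\end{lemma}
\begin{pf}
Let $t$ range over the integer vectors in $(-m/2,m/2]^5$. The characters $\chi_t(p)=m^{-5/2}\exp(2\pi\sqrt{-1}\,t\cdot p/m)$ form an orthonormal eigenbasis of $L_T$. Since $\sin\pi\theta\ge2\theta$ on $[0,\frac12]$, their eigenvalues satisfy
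\begin{align*}
\lambda_t=4\sum_{l=1}^5\sin^2\frac{\pi t_l}{m}\ \ge\ \frac{16\|t\|_\infty^2}{m^2}\,.
\end{align*}
For $h\ge1$, the number of $t$ with $\|t\|_\infty=h$ is at most
\begin{align*}
(2h+1)^5-(2h-1)^5=160h^4+80h^2+2\le256h^4\,.
\end{align*}
These $t$ therefore contribute at most $m^4$ to $\sum_{t\ne0}\lambda_t^{-2}$. There are at most $m/2$ values of $h$, and so
\begin{align*}
\|L_T^\dag(e_i-e_j)\|^2&=\sum_{t\ne0}\frac{|\chi_t(i)-\chi_t(j)|^2}{\lambda_t^2}\\
&\le\frac{4}{m^5}\cdot\frac m2\cdot m^4=2\,.
\end{align*}
\end{pf}

\section{Optimizing Disagreement and Polarization}
\label{opt.sec}

\subsection{Network Design for French-DeGroot Dynamics}

\subsubsection{Designing a Robust Structure}
We now solve Problem~\ref{design.prob}. Since $1/\epsilon\le1/\epsilon^2$, the next theorem contains Theorem~5.8 of \cite{YP19}.

\begin{theorem}
\label{main.thm}
Let $n\ge2$, $0<\epsilon\le1$, and $W>0$. There is a connected graph on $n$ nodes, of total weight $W$, in which every node has $O(1/\epsilon)$ neighbors and
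\begin{align*}
\frac12\le\mathcal{P}\le\frac{1+\epsilon}{2}
\end{align*}
for every pair of leaders. The graph has $O(n/\epsilon)$ edges and can be constructed deterministically in $O(n/\epsilon)$ arithmetic operations.
\end{theorem}

\begin{pf}
Rescaling the weights does not change $\mathcal{P}$, so we may ignore $W$ and rescale at the end. Put $q=\lceil512/\epsilon\rceil$. If $n<3^5q$, take the unweighted complete graph. There $Lb=nb$, and Lemma~\ref{pyth.lemma} with $y=b$ gives $\mathcal{P}=1/2$. Assume from now on that $n\ge3^5q$.

\emph{The graph.} Put $m=\lfloor(n/q)^{1/5}\rfloor\ge3$ and $k=\lfloor n/m^5\rfloor$. Then $q\le k<(4/3)^5q<5q$. Split the nodes into blocks $V_i$, indexed by $i\in\mathbb{Z}_m^5$, of sizes $k_i\in\{k,k+1\}$. Whenever $i\sim j$ in $T$, join every node of $V_i$ to every node of $V_j$ by an edge of weight $1/(k_ik_j)$. This graph is connected, each node has at most $50q$ neighbors, and the edges can be listed in $O(nq)$ operations. If $\bar{y}_j$ denotes the mean of a vector $y$ over $V_j$, then
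\begin{align}
\label{block.eqn}
(Ly)_v=\frac1{k_i}\sum_{j\sim i}(y_v-\bar{y}_j)\,,\qquad v\in V_i\,.
\end{align}

\emph{The steady state.} Let $s_0\in V_{i_0}$ and $s_1\in V_{i_1}$, where $i_0=i_1$ is allowed. On the torus, put $a=e_{i_1}-e_{i_0}$ and $z=L_T^\dag a$. Define
\begin{align*}
y_v=k_ib_v-a_i+10z_i\,,\qquad v\in V_i\,.
\end{align*}
The entries of $b$ on $V_i$ sum to $a_i$, so $\bar{y}_i=10z_i$. By (\ref{block.eqn}),
\begin{align*}
(Ly)_v=\frac{10}{k_i}\big(k_ib_v-a_i+(L_Tz)_i\big)=10\,b_v\,.
\end{align*}
Thus Lemma~\ref{pyth.lemma} applies to $y$.

\emph{The estimate.} Write $y=kb+g$, so that
\begin{align*}
g_v=(10z_i-a_i)+(k_i-k)b_v\,,\qquad v\in V_i\,.
\end{align*}
We have $\|a\|\le\sqrt2$, and $\|z\|\le\sqrt2$ by Lemma~\ref{torus.lemma}. Each block has at most $k+1$ nodes, and $k\ge512$. Hence
\begin{align*}
\|g\|&\le11\sqrt{2(k+1)}+\sqrt2\le16\sqrt k\,,\\
b^Ty&\ge2k-\sqrt2\,\|g\|\ge2k-\sqrt{512k}\ge k\,.
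\end{align*}
Since $\dist(y,U)\le\|g\|$, equation (\ref{pyth.eqn}) yields
\begin{align*}
0\le\mathcal{P}-\frac12\le\frac{256k}{k^2}\le\frac{256}{q}\le\frac\epsilon2\,.
\end{align*}
This completes the proof.
\end{pf}

As \cite{YP19} observed, $\mathcal{D}$ is proportional to the scale of the weights. Shrinking the weights therefore makes $\mathcal{D}$ arbitrarily small for all leaders, while $\mathcal{P}$ stays the same.

\subsubsection{A Matching Lower Bound}
The next result is independent of the construction. It shows that no choice of weights allows substantially fewer edges.

\begin{theorem}
\label{lower.thm}
Let $\epsilon>0$, and suppose that a connected weighted graph on $n\ge2$ nodes has $\mathcal{P}\le(1+\epsilon)/2$ for every pair of leaders. Then every node has at least $\min\{(n-1)/9,\,1/(512\epsilon)\}$ neighbors.
\end{theorem}
\begin{pf}
Every node has a neighbor, so we may assume $\epsilon\le1/16$. Let $\delta_v$ be the weighted degree of $v$, and let $\Delta=\max_v\delta_v$. For any leaders, the vector $f$ in (\ref{decomp.eqn}) has $\|f\|^2\le\epsilon/2$.

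We first show that the weighted degrees are comparable. Any two entries of $f$ differ by at most $\sqrt2\,\|f\|\le1/4$. By (\ref{decomp.eqn}), $1-\hat{x}_u\ge1/4$ for all $u\ne s_1$. The entries of $L\hat{x}$ sum to zero and vanish at the followers, so
\begin{align*}
\delta_{s_1}/4\le(L\hat{x})_{s_1}=-(L\hat{x})_{s_0}\le\delta_{s_0}\,.
\end{align*}
As the leaders are arbitrary, $\delta_v\ge\Delta/4$ for every $v$.

Now let $s_1$ be any node with $d\le(n-1)/9$ neighbors, and put $N=N_{s_1}$. At least $8d$ nodes lie outside $N\cup\{s_1\}$, and their edges to $N$ have total weight at most $d\Delta$. Choose $s_0$ among them so that its edges to $N$ have total weight at most $\Delta/8$. The indicator vector $\vec{1}_N$ of $N$ then satisfies
\begin{align*}
\vec{1}_N^TLb\le-\delta_{s_1}+\Delta/8\le-\Delta/8\,.
\end{align*}
All nodes of $N$ are followers, so $\vec{1}_N^TL\hat{x}=0$. Using (\ref{decomp.eqn}) and the fact that the eigenvalues of $L$ are at most $2\Delta$, we obtain
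\begin{align*}
\frac{\Delta}{16}\le-\frac12\vec{1}_N^TLb=\vec{1}_N^TLf\le\sqrt d\cdot2\Delta\cdot\sqrt{\epsilon/2}\,.
\end{align*}
Therefore $d\ge1/(512\epsilon)$.
\end{pf}

Theorems~\ref{main.thm} and~\ref{lower.thm}, together with the complete graph, show that the least number of edges in Problem~\ref{design.prob} is $\Theta(n\min\{n,1/\epsilon\})$.

\subsection{Network Design for Friedkin-Johnsen Dynamics}
Finally, we reprove Theorem~5.9 of \cite{YP19}. We use the textbook representation of a matrix fractional function as a maximum of affine functions~(\cite{BV04}).

\begin{theorem}
In the Friedkin-Johnsen model with fixed $E$, $\vec{\kappa}$, and $\vec{\beta}$, the index $\frac12\mathcal{D}+\frac12\tilde{\mathcal{P}}$ is a convex function of the edge weights.
\end{theorem}
\begin{pf}
Summing the rows of (\ref{fj.eqn}) gives $\vec{\kappa}^T\hat{x}=\vec{\kappa}^T\vec{\beta}$. Hence $\alpha$ and $\tilde{s}=K(\vec{\beta}-\alpha\vec{1})$ do not depend on the weights. The matrix $M=L+K$ is positive definite, and $M\tilde{x}=\tilde{s}$. Completing the square gives
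\begin{align*}
\mathcal{D}+\tilde{\mathcal{P}}=\tilde{x}^TM\tilde{x}=\max_{y\in\mathbb{R}^n}\big(2\tilde{s}^Ty-y^TMy\big)\,.
\end{align*}
For each $y$, the expression in parentheses is affine in the weights, so the maximum is convex.
\end{pf}

\section{Examples}
\label{example.sec}
We compare two families of graphs that solve Problem~\ref{design.prob}. Let $\tau$ be the ratio of the largest to the smallest nonzero eigenvalue of $L$.

The first family consists of sparsifiers of the complete graph. With $O(dn)$ edges, they achieve $\tau=1+O(d^{-1/2})$ for $d\ge2$~(\cite{BSS12}). Let $X$ be the reciprocal of an eigenvalue of $L$, drawn from the spectral measure of $b/\sqrt2$. Then
\begin{align*}
2\mathcal{P}=\frac{\mathbb{E}X^2}{(\mathbb{E}X)^2}\le1+\frac{(\tau-1)^2}{4}\,,
\end{align*}
because $X$ lies in an interval of the form $[A,\tau A]$ with $A>0$. So the sparsification theorem also gives $O(n/\epsilon)$ edges, with a better constant than the one in our proof.

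The second family is ours, and in it $\tau$ is unbounded.
\begin{proposition}
\label{gap.prop}
The blown-up torus with $m\ge3$ and all blocks of the same size $k\ge2$ has $\tau\ge m^2/4$.
\end{proposition}
\begin{pf}
By (\ref{block.eqn}), the vector $b_{u,v}$ with $u\ne v$ in the same block has eigenvalue $10/k$. The block-constant vector given by $\chi_t$, with $t=(1,0,0,0,0)$, has eigenvalue $4\sin^2(\pi/m)/k\le40/(km^2)$.
\end{pf}
For fixed $\epsilon$, the ratio $\tau$ thus grows at least like $n^{2/5}$ along this family, while $\mathcal{P}$ stays within a factor $1+\epsilon$ of its minimum. Low polarization for all leaders is a much weaker requirement than spectral approximation of the complete graph.

\section{Conclusion}
\label{conclusion.sec}
We have proved the robust design theorem of Yi and Patterson by computing the steady state of a blown-up torus, without appealing to sparsification or expansion. For $0<\epsilon\le1$, we have also determined the number of edges that the design problem requires, up to a constant factor. We have not tried to optimize the constants, and the sharp constant remains to be found.

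\end{document}
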